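# Agnostic Density Estimation with Factor One from Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of finding, in a known class $\mathcal Q$ of distributions, a member closest in total variation to an arbitrary unknown distribution $p$. With ordinary samples, and a sample size independent of the domain, the best possible guarantee is $3\cdot\mathrm{opt}+\varepsilon$. Allowing outputs outside $\mathcal Q$ only lowers the factor to $2$. We ask whether this barrier remains when the learner can sample $p$ conditioned on sets of its choice.

We show that it does not. If $\mathcal Q$ has pseudo-dimension $d$, then $O(d\,\varepsilon^{-2}\log^5(1/\varepsilon))$ conditional samples suffice to estimate the distances from $p$ to all members of $\mathcal Q$ simultaneously. This gives a proper learner with error $\mathrm{opt}+\varepsilon$. The bound does not depend on the domain size, although estimating the mass of a single sampled point is known to require such a dependence. It is optimal up to the logarithmic factor. We also show that large conditioning sets are needed: with ordinary samples and conditioning sets of bounded size, the optimal proper factor is still $3$.

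## 1 Introduction

We consider fitting a model from a class $\mathcal Q$ to an unknown distribution $p$ on a very large domain. The class will usually not contain $p$, so the natural benchmark is
$$\mathrm{opt}=\inf_{q\in\mathcal Q}\mathrm{TV}(p,q).$$
In classification, finite VC dimension lets a learner approach the error of the best hypothesis. Density estimation behaves differently. Even when $\mathcal Q$ has two members, a learner that chooses between them from a domain-independent number of samples can guarantee only $3\cdot\mathrm{opt}+\varepsilon$ (Bousquet et al., 2019). This guarantee is vacuous once $\mathrm{opt}\ge 1/3$.

The reason is that the loss is not observed. We have
$$1-\mathrm{TV}(p,q)=\mathbb E_{x\sim p}\Big[\min\Big\{1,\frac{q(x)}{p(x)}\Big\}\Big],\tag{1}$$
and a sample $x$ does not reveal $p(x)$. The missing number is, however, the same for every hypothesis. A learner who could recover it would be able to score the whole class on one sample.

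We study this problem in the *conditional sampling* model, in which the learner names a set $S$ and receives a draw from $p$ conditioned on $S$. For example, a database may return a random record satisfying a predicate, or a customer whose choices follow a multinomial logit model may pick an item from an offered menu.

This oracle does not reveal $p(x)$ at a domain-independent cost. On a domain of size $N$, approximating the mass of one sampled point requires $\Omega(\log\log N)$ queries (Adar et al., 2025). We show that a learner can avoid this cost. Ordinary samples identify a few hypotheses that give the approximate scale of $p(x)$ at nearly all the points that matter to any given member of the class.

**Our Contributions.** Our main result is that *every class of finite pseudo-dimension is properly learnable with factor one from a domain-independent number of conditional samples.* In more detail:

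- For pseudo-dimension $d$, we estimate $\mathrm{TV}(p,q)$ within $\varepsilon$ for all $q\in\mathcal Q$ using $O(d\,\varepsilon^{-2}\log^5(1/\varepsilon))$ queries (Theorem 3). This yields both a factor-one learner and an estimate of the distance from $p$ to the class. For a finite class, $d\le\log_2|\mathcal Q|$.
- We prove that $\Omega(d/\varepsilon^2)$ queries can be necessary, even if $p\in\mathcal Q$ (Theorem 1).
- We prove that ordinary samples combined with conditioning on sets of bounded size, such as pairwise comparisons, do not improve the factor $3$ (Theorem 2).
- For uniform distributions over a family of sets, we show that factor-one learnability on all finite restrictions is equivalent to finite VC dimension (Corollary 1).

**Related Work.** The minimum distance estimator achieves factor $3$ with $O(v/\varepsilon^2)$ samples. Here $v$ is the VC dimension of the Yatracos sets $\{x:q(x)>q'(x)\}$ (Yatracos, 1985; Devroye and Lugosi, 2001). Bousquet et al. (2019) proved that $3$ is optimal for proper learners and that improper learners achieve $2$ on finite classes, matching a lower bound of Chan et al. (2014). Bousquet et al. (2021) obtained factor $2$ with nearly optimal sample size.

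Conditional sampling was introduced by Chakraborty et al. (2016) and Canonne et al. (2015). Two later results are closest to ours.

- Narayanan (2021) estimates the distance to *one* known distribution with $\tilde O(\varepsilon^{-4})$ queries, and asks whether $\tilde O(\varepsilon^{-2})$ is possible. Running his algorithm on each hypothesis gives factor one with $\tilde O(|\mathcal Q|\varepsilon^{-4})$ queries.
- Adar et al. (2025) estimate the mass of a sampled point with $O(\log\log N)+\tilde O(\varepsilon^{-4})$ queries. Substituting their estimates in (1) gives factor one with about $d\varepsilon^{-2}\log\log N+d\varepsilon^{-6}$ queries.

Theorem 3 removes the dependence on both $|\mathcal Q|$ and $N$, and attains the rate $\tilde O(\varepsilon^{-2})$ uniformly over a class. We know of no earlier domain-independent bound for general classes of finite dimension. Chierichetti et al. (2026) and Kleinberg et al. (2026) learn unrestricted distributions from conditional queries, a task whose cost grows with the domain.

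Our proof uses several existing techniques.

- Canonne and Rubinfeld (2014) estimate distances through (1) when masses can be queried.
- Our mass estimator combines the random subsets and comparison-based filtering of Adar et al. (2025) with the geometric waiting times of Narayanan (2021).
- Using many coarse measurements and few fine ones is the multilevel Monte Carlo method (Giles, 2008). A similar allocation appears in Narayanan's uniformity tester.
- Cohen et al. (2026), in a set-learning problem, choose a reference hypothesis from target samples and use it to measure a normalization shared by all hypotheses. There the unknown is one number, the size of the target set. Here there is one unknown per point, and we need several references.
- We choose the references as a stable committee, a notion from social choice (Cheng et al., 2020; Jiang et al., 2020; Charikar et al., 2025).

## 2 Model

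Let $X$ be a finite domain and $\mathcal Q$ a nonempty, possibly infinite, class of distributions on $X$. Both are known to the learner. The target $p$ is an arbitrary unknown distribution on $X$, and $\mathrm{TV}(p,q)=\frac12\sum_x|p(x)-q(x)|$.

In each round the learner adaptively chooses a set $S\subseteq X$. It receives a fresh draw from $p(\cdot\mid S)$, or the symbol $\bot$ if $p(S)=0$. The query $S=X$ gives an ordinary sample. Our algorithm queries only sets of positive mass. We count queries and do not restrict computation.

**Definition 1 (Learning with factor $c$).** An algorithm learns $\mathcal Q$ with factor $c$, accuracy $\varepsilon$ and confidence $1-\delta$ if, for every $p$, its output $\hat q$ satisfies
$$\mathrm{TV}(p,\hat q)\le c\cdot\mathrm{opt}+\varepsilon$$
with probability at least $1-\delta$. It is *proper* if always $\hat q\in\mathcal Q$.

Our question is the following.

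> **How many conditional samples are needed to learn with factor one?**

We answer it in terms of a standard complexity measure.

**Definition 2 (Pseudo-dimension).** $\mathrm{Pdim}(\mathcal Q)$ is the largest $m$ for which there are points $x_1,\dots,x_m$ and reals $t_1,\dots,t_m$ such that every $I\subseteq[m]$ equals $\{i:q_I(x_i)>t_i\}$ for some $q_I\in\mathcal Q$.

The pseudo-dimension is at most $\log_2|\mathcal Q|$ for a finite class, at most $k$ for mixtures of $k$ known distributions, and at most $k+1$ for an exponential family with $k$ sufficient statistics. It also never exceeds the VC dimension of the Yatracos sets. Indeed, in Definition 2, $q_I(x_i)>q_{[m]\setminus I}(x_i)$ holds exactly when $i\in I$. Our upper bound therefore applies whenever the classical factor-$3$ bound does, and is larger by at most a power of $\log(1/\varepsilon)$.

Passing to a finite cover and paying for its size would not give a domain-independent bound. For example, the uniform distributions on $\{1,\dots,n\}$, for $n\le N$, have constant pseudo-dimension, but $\Omega(\log N)$ of them are pairwise far apart.

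All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Proofs appear in the appendix.

## 3 Realizable Setting

We begin with the case $p\in\mathcal Q$, where the approximation factor plays no role. Here $O(\log|\mathcal Q|/\varepsilon^2)$ ordinary samples suffice for a finite class. A standard hypercube argument shows that conditioning does not improve this rate in the worst case.

**Theorem 1 (Lower bound).** *For every $d\ge1$ and $\varepsilon\le1/40$, there is a class $\mathcal Q$ of size $2^d$, and hence of pseudo-dimension at most $d$, with the following property. Every algorithm, proper or not, that achieves $\mathrm{TV}(p,\hat q)\le\varepsilon$ with probability at least $0.9$ for all $p\in\mathcal Q$ makes $\Omega(d/\varepsilon^2)$ queries in expectation for some $p\in\mathcal Q$.*

The next section nearly attains this rate with no assumption on $p$.

## 4 Agnostic Setting

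### 4.1 Impossibility Result for Small Queries

Many algorithms in this model use only ordinary samples and pairwise comparisons. Such queries suffice, for instance, to estimate the distance to the uniform distribution (Canonne et al., 2015). They do not suffice for our problem.

**Theorem 2.** *For every $c\in[1,3)$ there is $\varepsilon>0$ such that, for all $k$ and $T$, some class $\mathcal Q$ of two distributions on a finite domain $X$ has the following property. Suppose a proper learner makes at most $T$ queries, each with $S=X$ or $|S|\le k$. Then for some $p$, with probability at least $2/5$,*
$$\mathrm{TV}(p,\hat q)>c\cdot\mathrm{opt}+\varepsilon .$$

The proof takes a hard instance for ordinary samples, in the style of Bousquet et al. (2019), and replaces its points by blocks of rapidly growing sizes. The block sizes then essentially determine the law of the answer to any small query. To measure $p(x)$, a learner must weigh $x$ against many lighter points together.

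### 4.2 The Algorithm

Fix $\eta=2^{-J}$ for an integer $J\ge1$. It will be a small constant multiple of $\varepsilon$. Let $d\ge\max\{1,\mathrm{Pdim}(\mathcal Q)\}$, and set
$$D=d+\ln(1/\delta),\qquad K=4(J+1)/\eta .$$
We describe the algorithm for finite $\mathcal Q$. Since no bound will depend on $|\mathcal Q|$, an infinite class can be replaced by a finite net. There are three ingredients.

**An envelope for the class.** We draw ordinary samples and regard each sample $x$ as a voter who ranks hypotheses by the likelihood $q(x)$. We then elect a committee of at most $K$ hypotheses such that no hypothesis is preferred to the entire committee by more than an $\eta$ fraction of voters. Let $\nu$ be the pointwise maximum of the committee.

Since $\sum_x\nu(x)\le K$, a sampled point rarely has $p(x)$ below
$$\ell(x):=\eta^2\nu(x)/K .$$
In the other direction, we will show that points with $p(x)\ge\nu(x)/\eta$ contribute only $O(\eta)$ to (1), *for every* $q\in\mathcal Q$. It therefore suffices to look for $p(x)$ in $[\ell(x),\nu(x)/\eta]$. This interval contains $O(J)$ dyadic scales, whatever the size of $X$.

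**Comparing a mass with a guess.** Given a point $x$ with $p(x)>0$ and a guess $\rho\in(0,1]$, the next procedure returns an unbiased estimate of $\rho/p(x)$. To *test* a point $y$ means to query $\{x,y\}$ once. We say that $y$ *loses* if the answer is $x$. In particular, $y=x$ always loses.

> **Procedure $\mathrm{Ratio}(x,\rho)$**
>
> 1. Draw and test ordinary samples until one loses. Let $G$ be the number drawn.
> 2. For $i=1,\dots,G$, independently:
>    - Form $R\subseteq X\setminus\{x\}$ by including each point independently with probability $\rho$.
>    - Query $R\cup\{x\}$ until $x$ is returned, and test every earlier answer.
>    - Let $B_i$ be the number of these earlier answers that lose.
> 3. Return $Z=\sum_{i=1}^G(\rho+B_i)$.

Let $\mathrm{Est}(x,\rho,h)$ be the median of $12J+1$ independent averages, each over $\lceil20/h^2\rceil$ calls to $\mathrm{Ratio}(x,\rho)$.

**Measurements at several accuracies.** Measuring $D/\eta^2$ masses to relative accuracy $\eta$ would cost about $D/\eta^4$ queries. We instead estimate the *change* in (1) when the accuracy improves from about $2^{-(j-1)}$ to about $2^{-j}$. This change is small, so the expensive levels need few points. Let $c_j=C_1(J^2+J4^j)$, where $C_1$ is a sufficiently large absolute constant.

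> **Procedure $\mathrm{Probe}(j)$**
>
> 1. Draw $x\sim p$ and set $v_{-1}=v_0=\dots=v_j=0$.
> 2. If $\nu(x)>0$, try $\rho=\ell(x),2\ell(x),4\ell(x),\dots$ while $\rho\le\min\{1,\nu(x)/\eta\}$. Stop and accept the first $\rho$ with $\mathrm{Est}(x,\rho,1/8)\ge3/8$.
> 3. If some $\rho$ was accepted, set $v_i=\mathrm{Est}(x,\rho,2^{-i-3})/\rho$ for $i=0,\dots,j$, in this order.
> 4. Return $x$ and the function $\psi(t)=\min\{1,v_jt\}-\min\{1,v_{j-1}t\}$ on $[0,\infty)$.
>
> *Safeguards.* If Steps 2–3 would use more than $c_j/\eta^2$ queries, abort them. If they are aborted, or if $\sup_t|\psi(t)|>2^{1-j}$, return $x$ with $\psi\equiv0$.

The numbers $v_i$ are increasingly accurate estimates of $1/p(x)$. A probe does not depend on the hypothesis being scored, so the same probes serve the entire class.

> **Algorithm 1: COVE (Committee-based OVerlap Estimation)**
>
> **Stage 1.** Draw $n=\lceil C_0DJ^2/\eta^2\rceil$ ordinary samples $x_1,\dots,x_n$, where $C_0$ is a sufficiently large absolute constant. Choose a nonempty $\mathcal C\subseteq\mathcal Q$ with $|\mathcal C|\le K$ such that $\nu=\max_{q'\in\mathcal C}q'$ satisfies
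> $$|\{i:q(x_i)>\nu(x_i)\}|\le\eta n\quad\text{for all }q\in\mathcal Q.\tag{2}$$
>
> **Stage 2.** For $j=0,\dots,J$, run $\mathrm{Probe}(j)$ independently $m_j=\lceil DJ^24^{-j}/\eta^2\rceil$ times. Denote the results by $(x_{ji},\psi_{ji})$.
>
> **Stage 3.** For every $q\in\mathcal Q$, report
> $$\hat\tau(q)=1-\sum_{j=0}^J\frac1{m_j}\sum_{i=1}^{m_j}\psi_{ji}\big(q(x_{ji})\big).$$

**Theorem 3.** *Let $d\ge1$ and $\varepsilon,\delta\in(0,1/2)$. For every class $\mathcal Q$ on a finite domain with $\mathrm{Pdim}(\mathcal Q)\le d$, there is an algorithm that, for every $p$, makes*
$$O\!\left(\frac{d+\log(1/\delta)}{\varepsilon^2}\,\log^5\frac1\varepsilon\right)$$
*queries in expectation and returns a function $\hat\tau$ such that, with probability at least $1-\delta$,*
$$\sup_{q\in\mathcal Q}\big|\hat\tau(q)-\mathrm{TV}(p,q)\big|\le\varepsilon/2 .$$
*On this event, a minimizer $\hat q\in\mathcal Q$ of $\hat\tau$ satisfies $\mathrm{TV}(p,\hat q)\le\mathrm{opt}+\varepsilon$ and $|\hat\tau(\hat q)-\mathrm{opt}|\le\varepsilon/2$.*

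**Remark 1.** For a deterministic query budget, take $\delta=0.1$ and stop the algorithm after ten times the bound on its expected cost. Such a run succeeds with probability at least $0.8$. The pointwise median of $O(\log(1/\delta))$ runs then has confidence $1-\delta$.

The proof rests on five lemmas. The first says that Stage 1 can always be carried out. It is a weak form of the theorem of Jiang et al. (2020) on approximately stable committees, and we include a short proof.

**Lemma 1.** *For every finite $\mathcal Q$ and all $x_1,\dots,x_n$, some nonempty $\mathcal C\subseteq\mathcal Q$ with $|\mathcal C|\le K$ satisfies (2).*

Next we pass from the sample to $p$. The sets $\{q>\nu\}$ compare hypotheses with one another, whereas the pseudo-dimension controls comparisons with a fixed function. In the analysis we therefore insert the function $\eta p$ between $q$ and $\nu$. The learner does not need to know this function.

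**Lemma 2.** *With probability at least $1-\delta/2$ over Stage 1, for every $q\in\mathcal Q$ the set*
$$E_q=\{x:q(x)>\eta p(x)\ge\nu(x)\}$$
*satisfies $p(E_q)\le2\eta$.*

Let $s(x)$ be the probability that an ordinary sample loses when tested against $x$. This quantity controls the cost of $\mathrm{Ratio}$.

**Lemma 3.** *Let $p(x)>0$, $\rho\in(0,1]$ and $\lambda=\rho/p(x)$. The output of $\mathrm{Ratio}(x,\rho)$ satisfies*
$$\mathbb EZ=\lambda,\qquad \operatorname{Var}Z\le3\lambda+2\lambda^2,$$
*and the expected number of queries is at most $(3+2\lambda)/s(x)$. Moreover, $\Pr_{x\sim p}(s(x)\le t)\le2t$ for all $t>0$.*

The last two lemmas hold conditionally on any outcome of Stage 1. They bound the bias and the fluctuations of $\hat\tau$.

**Lemma 4.** *For $0\le j\le J$, $\mathrm{Probe}(j)$ makes $O(Jc_j)$ queries in expectation. For every $q\in\mathcal Q$,*
$$|\mathbb E\hat\tau(q)-\mathrm{TV}(p,q)|\le p(E_q)+O(\eta).$$

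**Lemma 5.** *With probability at least $1-\delta/2$ over Stage 2,*
$$\max_{q\in\mathcal Q}|\hat\tau(q)-\mathbb E\hat\tau(q)|=O(\eta).$$

### 4.3 Uniform Distributions over Sets

Let $\mathcal H$ be a family of subsets of a possibly infinite universe. For a finite subset $X$ of the universe, define
$$\mathcal Q_X=\{\mathrm{Unif}(H\cap X):H\in\mathcal H,\ H\cap X\ne\emptyset\}.$$
As in Cohen et al. (2026), we ask for guarantees that hold uniformly over the known set $X$. Call $\mathcal H$ *learnable* if, for all $\varepsilon$ and $\delta$, every nonempty $\mathcal Q_X$ can be learned with factor one using a number of queries bounded independently of $X$. The target $p$ need not be uniform on its support.

**Corollary 1.** *$\mathcal H$ is learnable if and only if its VC dimension is finite. If its VC dimension is at most $v$, where $v\ge1$, then Theorem 3 applies to every nonempty $\mathcal Q_X$ with $d=O(v)$.*

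## 5 Discussion

Conditional samples remove the multiplicative loss from agnostic density estimation. For pseudo-dimension $d$ and constant confidence, the worst-case query complexity is $d/\varepsilon^2$ up to a factor of $\log^5(1/\varepsilon)$. We have not determined the correct power of the logarithm. Three other questions remain.

**Computation.** Stages 1 and 3 search over the class. It would be useful to know when they can be implemented with an optimization oracle for $\mathcal Q$.

**Restricted queries.** Theorem 2 rules out small sets, while our algorithm uses large random sets. The proof of Lemma 3 needs only pairwise independence of membership in $R$. We do not know the optimal factor when queries must be intervals or subcubes.

**General classes.** Finite pseudo-dimension is sufficient but is not necessary for an individual class, since perturbations of negligible mass can make it arbitrarily large. Corollary 1 gives a characterization for set families. A characterization for arbitrary classes remains open.

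## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

Let $X=[d]\times\{\pm1\}$ and $\gamma=20\varepsilon\le1/2$. The class consists of the distributions
$$p_\sigma(i,z)=\frac{1+\gamma z\sigma_i}{2d},\qquad\sigma\in\{\pm1\}^d.\tag{3}$$
They satisfy $\mathrm{TV}(p_\sigma,p_{\sigma'})=\gamma\,\mathrm{Ham}(\sigma,\sigma')/d$, where $\mathrm{Ham}$ is Hamming distance.

Suppose the learner makes at most $T$ queries in expectation for every $\sigma$. Stop it before it exceeds $10T$ queries. It still succeeds with probability at least $0.8$. Let $p_{\hat\sigma}$ be a member of the class closest to its output. On success, $\mathrm{Ham}(\hat\sigma,\sigma)\le2\varepsilon d/\gamma=d/10$. Hence $\mathbb E\,\mathrm{Ham}(\hat\sigma,\sigma)\le0.3d$.

Let $P_\sigma$ be the law of the transcript, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. For uniformly random $\sigma$,
$$\Pr(\hat\sigma_i\ne\sigma_i)\ge\tfrac12\big(1-\mathbb E_\sigma\mathrm{TV}(P_\sigma,P_{\sigma^i})\big).$$
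So the average of $\mathrm{TV}(P_\sigma,P_{\sigma^i})$ over $\sigma$ and $i$ is at least $0.4$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_\sigma\sum_{i=1}^d\mathrm{KL}(P_\sigma\|P_{\sigma^i})\ge0.32\,d.\tag{4}$$

Fix a nonempty query $S$. Put $P=p_\sigma(\cdot\mid S)$ and $g=\ln(p_{\sigma^i}/p_\sigma)$. The function $g$ vanishes outside $\{i\}\times\{\pm1\}$, and $|g|\le\min\{3\gamma,\ln3\}$. Using $\ln u\le u-1$, and $e^g-1-g\le g^2$ for $|g|\le\ln3$, we get
$$\mathrm{KL}\big(P\,\|\,p_{\sigma^i}(\cdot\mid S)\big)=\ln\mathbb E_Pe^g-\mathbb E_Pg\le\mathbb E_P[e^g-1-g]\le9\gamma^2P(\{i\}\times\{\pm1\}).$$
The sum over $i$ is at most $9\gamma^2$. By the chain rule, the left side of (4) is at most $90\gamma^2T$. Thus $T=\Omega(d/\varepsilon^2)$. ∎

## Appendix B. Proofs for Section 4

We use two standard results.

**Fact 1** (Anthony and Shawe-Taylor, 1993). Let $\mathcal B$ be a family of sets with growth function $\Pi$, and let $p_n$ be the empirical measure of $n$ samples from $p$. For $t>0$,
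$$\Pr\Big(\exists B\in\mathcal B:\ p(B)-p_n(B)>t\sqrt{p(B)}\Big)\le4\,\Pi(2n)\,e^{-nt^2/4}.$$

**Fact 2** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal F$ be a finite class of $[0,V]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$. For i.i.d. $\omega_1,\dots,\omega_m$,
$$\mathbb E\max_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m f(\omega_i)-\mathbb Ef(\omega_1)\Big|=O\big(V\sqrt{d/m}\big).$$

### B.1 Proof of Theorem 3

Since $X$ is finite, $\mathcal Q$ has a finite $\eta$-net $\mathcal Q'\subseteq\mathcal Q$ in total variation, and $\mathrm{Pdim}(\mathcal Q')\le d$. Run Algorithm 1 on $\mathcal Q'$, which is possible by Lemma 1. Assign to each $q\in\mathcal Q$ the estimate of a nearest net point. The resulting function $\hat\tau$ takes finitely many values, so it has a minimizer.

By Lemmas 2, 4 and 5, with probability at least $1-\delta$,
$$\sup_{q\in\mathcal Q}|\hat\tau(q)-\mathrm{TV}(p,q)|\le C_2\eta$$
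for an absolute constant $C_2\ge1$. Take $\eta$ to be the largest power of two not exceeding $\varepsilon/(2C_2)$. This gives the uniform bound, and the two claims about $\hat q$ follow from it.

Since $4^{-j}/\eta^2\ge1$ for $j\le J$, rounding up increases $m_j$ by a factor of at most two. By Lemma 4, the expected number of queries is at most
$$n+\sum_{j=0}^Jm_j\cdot O(Jc_j)=O\Big(\frac{DJ^2}{\eta^2}\Big)+O\Big(\frac{DJ^3}{\eta^2}\sum_{j=0}^J\big(J^24^{-j}+J\big)\Big)=O\Big(\frac{DJ^5}{\eta^2}\Big).$$
Finally, $J=O(\log(1/\varepsilon))$. ∎

### B.2 Proof of Lemma 1

The first step is the stable-lottery argument of Cheng et al. (2020). Let $k=4/\eta$. For a tuple $\mathbf q\in\mathcal Q^k$, write $\mathbf q(x)$ for the largest mass that its entries assign to $x$. Consider the finite zero-sum game in which one player picks $\mathbf q$, the other picks $q\in\mathcal Q$, and the first player pays the fraction of indices $i$ with $q(x_i)>\mathbf q(x_i)$.

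Against any mixed strategy for $q$, the first player can draw the entries of $\mathbf q$ independently from that same strategy. Among $k+1$ i.i.d. numbers, a specified one is strictly largest with probability at most $1/(k+1)$. By the minimax theorem, there is a distribution $\Delta$ on tuples such that
$$\frac1n\sum_{i=1}^n\Pr_{\mathbf q\sim\Delta}\big(q(x_i)>\mathbf q(x_i)\big)\le\frac\eta4\qquad\text{for all }q\in\mathcal Q.$$

Let $\mu_i$ be a median of $\mathbf q(x_i)$ under $\Delta$. If $q(x_i)>\mu_i$, then the $i$-th probability above is at least $1/2$. Hence, for every $q$, at most $\eta n/2$ indices satisfy $q(x_i)>\mu_i$.

Now let $\mathcal C$ consist of the entries of $J+1$ independent draws from $\Delta$, so that $|\mathcal C|\le K$. For each $i$,
$$\Pr(\nu(x_i)<\mu_i)\le2^{-J-1}=\eta/2.$$
Some outcome therefore has $\nu(x_i)<\mu_i$ for at most $\eta n/2$ indices. If $q(x_i)>\nu(x_i)$, then $q(x_i)>\mu_i$ or $\nu(x_i)<\mu_i$. This outcome thus satisfies (2). ∎

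### B.3 Proof of Lemma 2

Let $A_q=\{x:q(x)>\eta p(x)\}$. The family $\{A_q:q\in\mathcal Q\}$ does not depend on the sample, and by Definition 2 its VC dimension is at most $d$. Define
$$\mathcal B=\big\{A_{q_0}\setminus(A_{q_1}\cup\dots\cup A_{q_K}):q_0,\dots,q_K\in\mathcal Q\big\},$$
with repetitions allowed. By Sauer's lemma and $d\le D\le2n$, its growth function satisfies
$$\Pi(2n)\le(2en/d)^{d(K+1)}\le(2en/D)^{D(K+1)}.$$

Whichever committee is chosen, $E_q=A_q\setminus\bigcup_{q'\in\mathcal C}A_{q'}$ belongs to $\mathcal B$. Also $E_q\subseteq\{q>\nu\}$, so (2) gives $p_n(E_q)\le\eta$. If $p(E_q)>2\eta$, then
$$p(E_q)-p_n(E_q)>p(E_q)/2>\sqrt{\eta/2}\,\sqrt{p(E_q)}.$$
By Fact 1, this happens for some $q$ with probability at most
$$4\exp\big(D(K+1)\ln(2en/D)-n\eta/8\big).$$
The first term in the exponent is $O\big(DJ(J+\ln C_0)/\eta\big)$, while $n\eta/8\ge C_0DJ^2/(8\eta)$. For a sufficiently large absolute constant $C_0$, the probability is at most $4e^{-4D}\le\delta/2$. ∎

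### B.4 Proof of Lemma 3

Write $a=p(x)$ and $s=s(x)$. For $y\ne x$, put $u(y)=p(y)/(a+p(y))\in[0,1]$. Such a point loses with probability $a/(a+p(y))$, so
$$p(y)\Pr(y\text{ loses})=a\,u(y),\qquad s=a\Big(1+\sum_{y\ne x}u(y)\Big).\tag{5}$$

*One repetition of Step 2.* Fix $R$ and let $M=\sum_{y\in R}u(y)$. Ignore the answers other than $x$ that do not lose. By (5), each remaining answer is $x$ with probability $a/(a+aM)=1/(1+M)$. Given $R$, the count $B$ is therefore geometric on $\{0,1,\dots\}$, with mean $M$ and variance $M+M^2$. Averaging over $R$ and using (5),
$$\mu:=\mathbb E[\rho+B]=\rho\Big(1+\sum_{y\ne x}u(y)\Big)=\lambda s.$$
Since $u(y)\le1$, we have $\operatorname{Var}M\le\mathbb EM\le\mu$. Consequently,
$$\operatorname{Var}B=\mathbb EM+\mathbb EM^2+\operatorname{Var}M\le3\mu+\mu^2.$$

*The random sum.* The variable $G$ is independent of the repetitions. It is geometric, with mean $1/s$ and variance at most $1/s^2$. Thus $\mathbb EZ=\mu/s=\lambda$, and
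$$\operatorname{Var}Z=\mathbb EG\cdot\operatorname{Var}B+\mu^2\operatorname{Var}G\le3\lambda+\lambda^2s+\lambda^2\le3\lambda+2\lambda^2.$$

*Cost.* Step 1 uses $2G$ queries. In one repetition of Step 2, the expected number of answers preceding $x$ is $\mathbb E\,p(R)/a\le\lambda$. Each costs two queries, and the final answer costs one. The expected total is at most $(3+2\lambda)/s$.

*The tail of $s$.* Let $F(x)=p(\{y:p(y)\le p(x)\})$. Every $y$ in this set loses with probability at least $1/2$, so $s(x)\ge F(x)/2$. If $\{x:F(x)\le2t\}$ is nonempty, let $x^*$ be a heaviest point in it. The mass of this set is then at most $F(x^*)\le2t$. ∎

### B.5 Proof of Lemma 4

**Preliminary bounds.** Call an execution of $\mathrm{Est}(x,\rho,h)$ *accurate* if its output is within $h$ of $\rho/p(x)$. If $\rho\le p(x)$, Lemma 3 gives $\operatorname{Var}Z\le5$. By Chebyshev's inequality, each average errs by more than $h$ with probability at most $1/4$. By Hoeffding's inequality, the call is inaccurate with probability at most $e^{-(12J+1)/8}\le\eta^2$. Its expected cost is $O(J/(h^2s(x)))$.

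The tail bound in Lemma 3 gives
$$\mathbb E_{x\sim p}\min\{1/s(x),\eta^{-2}\}\le1+\int_1^{\eta^{-2}}\frac2z\,dz\le4J.\tag{6}$$
We also use the following inequality, valid for $0\le v\le v'$ with $v'>0$ and all $t\ge0$:
$$0\le\min\{1,v't\}-\min\{1,vt\}\le1-v/v'.\tag{7}$$
It holds because the difference is nondecreasing up to $t=1/v'$ and nonincreasing afterwards.

**A coupling of the levels.** Run $\mathrm{Probe}(J)$ once without its safeguards. Stopping after $v_j$ has been determined gives a run of $\mathrm{Probe}(j)$ without safeguards. Let $\psi_j$ be the function that this shorter run returns once its own safeguards are applied. Then $(x,\psi_j)$ has the law of the output of $\mathrm{Probe}(j)$, and so
$$1-\mathbb E\hat\tau(q)=\mathbb E\sum_{j=0}^J\psi_j(q(x)).\tag{8}$$

**The search.** Suppose that $\nu(x)>0$ and $p(x)\ge\ell(x)$. Then some $\rho^*=2^i\ell(x)$ with $i\ge0$ lies in $(p(x)/2,p(x)]$. As long as all calls are accurate, the following hold.

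- The search accepts $\rho^*$ if it reaches it, because $1/2-1/8=3/8$. Thus it never tries a value above $p(x)$.
- An accepted value satisfies $\rho/p(x)\ge3/8-1/8=1/4$.
- If no value is accepted, then $\rho^*>\min\{1,\nu(x)/\eta\}$. Since $\rho^*\le p(x)\le1$, this implies $\nu(x)<\eta p(x)$.

In particular, every call up to and including the first inaccurate one has $\rho\le p(x)$.

Call the run *regular* if $p(x)\ge\ell(x)$ and all its calls are accurate. The search makes at most $1+\log_2(K/\eta^3)=O(J)$ calls, and Step 3 makes at most $J+1$. Moreover,
$$\Pr_{x\sim p}\big(p(x)<\ell(x)\big)\le\sum_x\ell(x)\le\eta^2.$$
Hence
$$\Pr(\text{the run is not regular})=O(J\eta^2).\tag{9}$$
A regular run, including one with $\nu(x)=0$, falls into one of two cases:

- **(a)** Some $\rho$ is accepted, and $|v_ip(x)-1|\le2^{-i-1}$ for all $0\le i\le J$.
- **(b)** All $v_i$ are zero, and $\nu(x)\le\eta p(x)$.

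**Cost.** If $p(x)\ge\ell(x)$, let $T_j$ count the queries in Steps 2–3 of the level-$j$ run without safeguards, through the end of its first inaccurate call. If there is no such call, $T_j$ counts all of them. If $p(x)<\ell(x)$, set $T_j=0$. Summing the expected costs of the calls gives
$$\mathbb E[T_j\mid x]\le\frac{O(J^2)+\sum_{i\le j}O(J4^i)}{s(x)}\le\frac{c_j}{s(x)},$$
where the last inequality fixes the choice of $C_1$.

With safeguards, the probe uses at most $1+\min\{T_j,c_j/\eta^2\}$ queries on a regular run, and at most $1+c_j/\eta^2$ on any run. By Jensen's inequality, (6) and (9), its expected cost is at most
$$1+4Jc_j+\frac{c_j}{\eta^2}\cdot O(J\eta^2)=O(Jc_j).$$

**Bias.** By Markov's inequality and (6),
$$\Pr(T_j>c_j/\eta^2)\le\mathbb E\min\{1,\eta^2/s(x)\}\le4J\eta^2.$$
Call the run *good* if it is regular and no level is aborted. By (9) and a union bound over the levels, it fails to be good with probability $O(J^2\eta^2)=O(\eta)$.

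On a good run, the second safeguard is never triggered. This is clear for $j=0$ and in case (b). In case (a) with $j\ge1$, both $v_jp(x)$ and $v_{j-1}p(x)$ lie in $[1-2^{-j},1+2^{-j}]$. So (7) bounds the absolute value of the function in Step 4 by $2^{1-j}$. The sum therefore telescopes:
$$\sum_{j=0}^J\psi_j(q(x))=\min\{1,v_Jq(x)\}.$$

We compare this with $\min\{1,q(x)/p(x)\}$. In case (a), they differ by at most $\eta$, by (7). In case (b), the sum is zero, and $q(x)/p(x)\le\eta$ unless $x\in E_q$. For $x\in E_q$ they differ by at most $1$. On a run that is not good, they differ by at most $1+\sum_j2^{1-j}\le5$.

Taking expectations and using (1) and (8) gives
$$|\mathbb E\hat\tau(q)-\mathrm{TV}(p,q)|\le\eta+p(E_q)+O(\eta).\qquad∎$$

### B.6 Proof of Lemma 5

A function $\psi$ returned at level $j$ is continuous, vanishes at zero, and is bounded in absolute value by $2^{1-j}$. Up to sign, it is nonnegative, first nondecreasing and then nonincreasing. Its total variation is therefore at most $V_j=2^{2-j}$. Write its Jordan decomposition as $\psi=\psi^+-\psi^-$. Both parts are continuous, nondecreasing and $[0,V_j]$-valued.

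Consider the class of functions $(x,\psi)\mapsto\psi^+(q(x))$, indexed by $q\in\mathcal Q$. We claim that its pseudo-dimension is at most $d$. Suppose it shatters the points $(x_i,\psi_i)$ with thresholds $t_i$. Each set $\{t\ge0:\psi_i^+(t)>t_i\}$ is then neither empty nor all of $[0,\infty)$. By continuity and monotonicity it equals $(t_i',\infty)$ for some $t_i'$. Hence $\mathcal Q$ shatters the points $x_i$ with thresholds $t_i'$, which proves the claim. The same argument applies to $\psi^-$.

Let $\Phi=\max_q|\hat\tau(q)-\mathbb E\hat\tau(q)|$. The choice of $m_j$ gives
$$V_j^2/m_j\le16\eta^2/(DJ^2).$$
Applying Fact 2 to both parts at every level,
$$\mathbb E\Phi\le\sum_{j=0}^JO\Big(V_j\sqrt{d/m_j}\Big)=O(\eta).$$

The probes are independent. Changing one level-$j$ probe changes $\Phi$ by at most $2V_j/m_j$. The squares of these bounds sum to
$$\sum_{j=0}^J4V_j^2/m_j=O(\eta^2/D).$$
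By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\Phi\le\mathbb E\Phi+O\Big(\eta\sqrt{\ln(2/\delta)/D}\Big)=O(\eta).\qquad∎$$

### B.7 Proof of Theorem 2

Choose $\beta\in(0,1/2)$ with $c<3-4\beta$, and set $\varepsilon=(3-4\beta-c)\beta/4$. The domain is a disjoint union of blocks $X_1,\dots,X_{2n}$ with $|X_i|=M^i$. The integers $n$ and $M$ are chosen at the end. Every distribution below is uniform within each block.

Let $z_i=1$ for $i\le n$ and $z_i=-1$ for $i>n$. The class is $\{q_{+1},q_{-1}\}$, where
$$q_b(X_i)=\frac{1+bz_i\beta}{2n}.$$
In *world* $b\in\{\pm1\}$, draw independent $\xi_i\sim\mathrm{Ber}(\beta)$ and set
$$w_i=1+bz_i(\beta-\xi_i),\qquad W=\sum_iw_i,\qquad p(X_i)=w_i/W.$$
In both worlds the weights are independent, have mean one, and lie in $[\beta,2]$.

**Distances.** The distances from $p$ to the two hypotheses do not depend on $M$. By the law of large numbers, in world $b$ and as $n\to\infty$,
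$$\mathrm{TV}(p,q_b)\to\tfrac12\mathbb E\xi_1=\frac\beta2,\qquad\mathrm{TV}(p,q_{-b})\to\tfrac12\mathbb E|\xi_1-2\beta|=(3-4\beta)\frac\beta2$$
in probability. Thus $\mathrm{TV}(p,q_{-b})>c\cdot\mathrm{opt}+\varepsilon$ with probability tending to one.

**Small queries.** Let $1\le|S|\le k$, and let $X_i$ be the block of least index that meets $S$. A point in a later block has at most $2/(\beta M)$ times the mass of a point in $X_i$. The law of the answer is therefore within $2k/(\beta M)$ in total variation of $\mathrm{Unif}(S\cap X_i)$, which does not depend on $p$.

Answering all small queries with these uniform distributions changes the law of the output by at most $2kT/(\beta M)$. After this change, the output is a fixed randomized function of $T$ block indices drawn independently from $(w_i/W)_i$.

**Ordinary samples.** Fix distinct indices $i_1,\dots,i_T$, and let $W'$ be the sum of the other weights. In either world, the probability of this sequence, averaged over $p$, is
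$$\mathbb E\Big[\frac{\prod_tw_{i_t}}{W^T}\Big]\ge\mathbb E\Big[\prod_tw_{i_t}\Big]\,\mathbb E\big[(2T+W')^{-T}\big]\ge(2T+2n)^{-T}.$$
The first step uses $W\le2T+W'$ and independence, and the second uses Jensen's inequality. The laws of the index sequence in the two worlds thus share mass at least $\big((2n-T)/(2n+2T)\big)^T$, which tends to one.

Take $n$ large, and then $M$ large. The laws of the learner's output in the two worlds become arbitrarily close. In some world $b$, the learner therefore outputs $q_{-b}$ with probability at least $0.45$. In that world it violates the guarantee with probability at least $2/5$. By averaging, the same holds for some fixed $p$. ∎

### B.8 Proof of Corollary 1

Suppose $\mathcal H$ has VC dimension at most $v$, and $\mathcal Q_X$ shatters $x_1,\dots,x_m$ with thresholds $t_1,\dots,t_m$, where $m\ge v$. The thresholds must be nonnegative. The pattern produced by $\mathrm{Unif}(H\cap X)$ is then
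$$\{i:x_i\in H\}\cap\{i:t_i<1/|H\cap X|\}.$$
By Sauer's lemma the first set takes at most $(em/v)^v$ values, and the second takes at most $m+1$. Hence $2^m\le(m+1)(em/v)^v$, so $m=O(v)$. Theorem 3 and Remark 1 show that $\mathcal H$ is learnable.

Conversely, suppose $\mathcal H$ shatters a set $X$ of size $2d$, which we identify with $[d]\times\{\pm1\}$. Then $\mathcal Q_X$ contains all $2^d$ distributions in (3) with $\gamma=1$, and each of them has $\mathrm{opt}=0$.

Fix the randomness of a learner that makes at most $T$ queries. Each query has at most $2d+1$ possible answers, so the learner has at most $(2d+1)^T$ possible outputs. If one output is within $1/20$ of both $p_\sigma$ and $p_{\sigma'}$, then $\mathrm{Ham}(\sigma,\sigma')\le d/10$. Each output is therefore within $1/20$ of at most
$$\sum_{i\le d/10}\binom di\le2^{d/2}$$
of these targets. For uniformly random $\sigma$, the probability of achieving accuracy $1/20$ is at most $(2d+1)^T2^{-d/2}$. Constant success probability requires $T=\Omega(d/\log d)$. If the VC dimension is infinite, then $d$ can be arbitrarily large, so $\mathcal H$ is not learnable. ∎
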